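\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{reduction}{Reduction}

\newcommand{\PW}{\textup{PW}}
\newcommand{\TTB}{\textup{PW-TTB}}
\newcommand{\BTB}{\textup{PW-BTB}}
\newcommand{\PT}{\textup{P}}
\newcommand{\NP}{\textup{NP}}
\newcommand{\RP}{\textup{RP}}
\newcommand{\EM}{\textup{\textsc{Exact Matching}}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}

\title{The Complexity of Possible Winners on Truncated Ballots\\ under Flat Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
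The \textsc{Possible Winner} (PW) problem is NP-complete for every pure positional scoring rule except plurality and veto, even on partial chains. No such classification is known for top-truncated ballots, on which voters list only their favourite candidates. We study these ballots under \emph{flat} rules, in which all but a fixed number of positions carry the same score. First, we prove that PW on top-truncated ballots is in P for every rule that awards points to a fixed number of top positions, such as truncated Borda and the Eurovision and Formula One systems. Second, for rules $(\alpha_1,\ldots,\alpha_k,a,\ldots,a,b,\ldots,b)$ with a fixed positive number of $b$'s, the complexity depends on divisibility. The problem is NP-complete if some $\alpha_j-a$ with $j\geq 2$ does not divide $2(a-b)$. It is in P if all these numbers divide $2(a-b)$ and they take at most one value other than $a-b$. We obtain a P versus NP-complete dichotomy for the flat rules with three values and for the flat rules whose two smallest scores differ by one, and analogous results for bottom-truncated ballots. Third, we show that for one of the remaining rules the problem is polynomial-time equivalent to \textsc{Exact Matching}. Hence the dichotomy does not extend to all flat rules unless \textsc{Exact Matching} is in P or NP${}={}$RP.
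\end{abstract}

\section{Introduction}

When voters reveal only part of their preferences, it is natural to ask whether a given candidate can still win. This is the \textsc{Possible Winner} (\PW) problem of Konczak and Lang \cite{KL}. For arbitrary partial orders, its complexity is known for all pure positional scoring rules: it is in \PT\ for plurality and veto and is \NP-complete otherwise \cite{KL,XC,BD,BR}. Chakraborty and Kolaitis \cite{CK} proved that nothing changes when every vote is a partial chain.

A more familiar kind of incomplete vote is the \emph{top-truncated} ballot, which lists some favourites in order and says nothing about the other candidates. Such ballots are cast in ranked elections, and they arise whenever preferences are elicited from the top down. The study of \PW\ on truncated ballots was begun by Baumeister, Faliszewski, Lang, and Rothe \cite{BFLR}. The problem is in \PT\ for the $2$-valued rules and for $(2,1,\ldots,1,0)$ \cite{BFLR,Kenig}, and it is \NP-complete for Borda \cite{BNW,DKNW}. Chakraborty and Kolaitis \cite[Section~4]{CK} gave hardness results for rules in which many positions precede the two lowest score values, and left the other rules open. The open cases include the point systems used in sports and contests, which award points to a fixed number of top places.

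The evidence so far suggests that \PW\ is hard for almost every rule with three or more values, and that the type of ballot matters only for a few exceptional rules. We show that top-truncated ballots behave differently.

\paragraph{Summary of results}
We call a rule \emph{flat} if all but a fixed number of its positions carry the same score. Plurality, veto, $t$-approval, $t$-veto, $(2,1,\ldots,1,0)$, and the point systems just mentioned are flat. Borda is not.

We first prove that \PW\ on top-truncated ballots is in \PT\ for \emph{every} rule $(\alpha_1,\ldots,\alpha_k,0,\ldots,0)$ with fixed $k$. Examples are top-$k$ Borda and the Eurovision rule $(12,10,8,7,\ldots,1,0,\ldots,0)$. On partial chains, all of these rules except plurality are \NP-complete.

For flat rules that also penalise the last positions, we find a boundary that is arithmetic. On top-truncated ballots, \PW\ is in \PT\ for $(5,5,3,\ldots,3,0)$ and is \NP-complete for $(5,5,2,\ldots,2,0)$. We classify completely the flat rules with at most three values, and the flat rules whose two smallest scores differ by one. We prove analogous results for bottom-truncated ballots.

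One family of flat rules escapes our criteria, and there is an obstacle to classifying it. For its member $(63,63,28,27,21,\ldots,21,0)$, \PW\ on top-truncated ballots is polynomial-time equivalent to \EM. That problem is in \RP, and its membership in \PT\ has been open since 1982. So a \PT\ versus \NP-complete dichotomy for top-truncated ballots, of the kind known for partial orders and partial chains, would imply that \EM\ is in \PT\ or that $\NP=\RP$.

Our algorithms rest on a structure theorem (Theorem~\ref{thm:dec}). It describes the ways of distributing a fixed number of positions among the candidates as a union of polynomially many boxes, which can be computed efficiently. Inside a box, one may forget which voter supplies which position.

\section{Preliminaries and Earlier Work}

\paragraph{Voting profiles}
Let $C$ be a set of $m$ candidates. A \emph{doubly-truncated ballot} assigns candidates to some initial and some final positions of a ranking. These candidates are \emph{named} by the ballot, and the remaining positions are \emph{open}. The ballot is \emph{top-truncated} if it names candidates only at the top, and \emph{bottom-truncated} if it names candidates only at the bottom. Empty and complete ballots are of both kinds. A \emph{profile} is a list of ballots. A \emph{completion} of a profile assigns, in each ballot, the unnamed candidates bijectively to the open positions.

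\paragraph{Voting rules}
A \emph{positional scoring rule} provides, for each $m$, a non-increasing integer vector $(s_1,\ldots,s_m)$. A complete ballot gives $s_j$ points to the candidate in position $j$, and the candidates with the largest total are the \emph{winners}. The rule is \emph{pure} if each vector arises from the previous one by inserting an entry.

\begin{definition}
A rule is \emph{flat} if there are integers $\alpha_1\geq\cdots\geq\alpha_k>a>\beta_1\geq\cdots\geq\beta_l$, with $k+l\geq1$, such that its vector for every $m>k+l$ is
\[
(\alpha_1,\ldots,\alpha_k,\;a,\ldots,a,\;\beta_1,\ldots,\beta_l).
\]
We call $(\alpha_1,\ldots,\alpha_k)$ the \emph{head} and $(\beta_1,\ldots,\beta_l)$ the \emph{tail}.
\end{definition}

The rule is always fixed and is not part of the input. Elections with boundedly many candidates can be solved by dynamic programming over score vectors, so we assume that $m$ exceeds any constant we need. In the proofs we \emph{normalise} the rule: we subtract $a$ from all entries and divide by their greatest common divisor. This affects neither the winners nor the hypotheses of Theorems~\ref{thm:top} and~\ref{thm:bottom}.

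\paragraph{Possible winners}
The \PW\ problem asks, given a profile and a candidate $c$, whether $c$ is a winner in some completion. It is clearly in \NP. Following \cite{CK}, we write \TTB\ and \BTB\ for its restrictions to top-truncated and bottom-truncated ballots. For a completion $\bT$, we write $o_\bT(i)$ for the number of points that candidate $i$ receives from the ballots that do not name $i$.

\paragraph{Exact matching}
The \EM\ problem \cite{PY} asks, given a graph with red and blue edges and a number $t$, whether some perfect matching has exactly $t$ red edges. It is in \RP\ \cite{MVV}. A deterministic polynomial-time algorithm has been announced for bipartite graphs \cite{Du}, but none is known for general graphs.

\paragraph{Closest earlier work}
Kenig \cite{Kenig} solves \PW\ on partitioned preferences, which include truncated ballots, by network flow for the $2$-valued rules and for $(2,1,\ldots,1,0)$. Hemaspaandra and Schnoor \cite{HS} prove that unweighted coalitional manipulation is in \PT\ for all rules with boundedly many values. This is the case of \PW\ in which every incomplete ballot is empty. They combine Hall's theorem with dynamic programming over the number of times each candidate receives each score, and we use the same dynamic program. The new difficulty is that our voters are not interchangeable, since each one has already used up different candidates. The first voting problems shown to be equivalent to \EM\ or its bipartite version are control problems of Fitzsimmons and Hemaspaandra \cite{FH}.

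\section{Complexity of PW on Truncated Ballots}

We begin with the classification results.

\begin{theorem}[Top-truncated ballots]\label{thm:top}
Let $r$ be a flat rule.
\begin{enumerate}
\item If the tail is empty, then \TTB\ w.r.t.\ $r$ is in \PT.
\item If the tail contains two distinct values, then \TTB\ w.r.t.\ $r$ is \NP-complete.
\item Suppose that the tail is non-empty and all its entries equal $b$. Put $g=a-b$ and $D=\{\alpha_j-a: 2\leq j\leq k\}$.
\begin{enumerate}
\item If some element of $D$ does not divide $2g$, then \TTB\ w.r.t.\ $r$ is \NP-complete.
\item If all elements of $D$ divide $2g$ and $|D\setminus\{g\}|\leq1$, then \TTB\ w.r.t.\ $r$ is in \PT.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}[Bottom-truncated ballots]\label{thm:bottom}
Let $r$ be a flat rule.
\begin{enumerate}
\item If the head is empty, then \BTB\ w.r.t.\ $r$ is in \PT.
\item If the head contains two distinct values, then \BTB\ w.r.t.\ $r$ is \NP-complete.
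\item Suppose that the head is non-empty and all its entries equal $\alpha$. Then statements (a) and (b) of Theorem~\ref{thm:top} hold for \BTB, with $g=\alpha-a$ and $D=\{a-\beta_j:1\leq j\leq l\}$.
\end{enumerate}
\end{theorem}

Part 2 of each theorem also falls under the hardness results of \cite[Section~4]{CK}; we include a short independent proof. The entry $\alpha_1$ plays no role in Theorem~\ref{thm:top}(3) because an open first position can always be given to the distinguished candidate.

\begin{corollary}\label{cor:dich}
If a flat rule has at most three values, or if its two smallest values differ by one, then \TTB\ w.r.t.\ this rule is in \PT\ or is \NP-complete. In particular, for $l\geq 1$:
\begin{enumerate}
\item For $(\alpha,\ldots,\alpha,a,\ldots,a,b,\ldots,b)$ with $k\geq 1$, the problem is in \PT\ if $k=1$ or $\alpha-a$ divides $2(a-b)$, and is \NP-complete otherwise.
\item For $(\alpha_1,\ldots,\alpha_k,1,\ldots,1,0,\ldots,0)$ with $k\geq2$, the problem is in \PT\ if $\alpha_2\leq3$, and is \NP-complete otherwise.
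\end{enumerate}
\end{corollary}

\begin{proof}
In part 3 of Theorem~\ref{thm:top}, such a rule has $|D|\leq1$ or $g=1$. In both cases, (a) and (b) are exhaustive.
\end{proof}

\subsection{Proof outline}

Consider a top-truncated ballot under a flat rule whose tail is empty or constant. If the ballot names at least $k$ candidates, its open positions carry at most two values, and completing it is a flow problem. Otherwise, it can give its open positions to almost any candidate, but it excludes a few, and different ballots exclude different ones.

\paragraph{Main steps}
\begin{itemize}
\item In Section~\ref{sec:dec}, we show that the exclusions can be replaced by bounds on how often each candidate receives each score.
\item In Section~\ref{sec:one}, we combine this with dynamic programming, which settles the rules with an empty tail.
\item In Section~\ref{sec:two}, we treat a constant tail. Each tail position that a candidate receives creates $g$ units of room for head positions. If a head value $d$ divides $2g$, the benefit of tail positions is periodic with period two, and weighted matching applies.
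\item In Section~\ref{sec:hard}, we show that a period of three or more encodes exact cover.
\end{itemize}

\subsection{Decoupling the voters}\label{sec:dec}

An \emph{array} has $K$ rows and $n$ columns. Each row has a \emph{colour} from a set $J$ with $|J|\leq K$, and each cell has the colour of its row. A cell is blank or holds a candidate, and no candidate occurs twice in a column. In our applications, the columns are ballots, the rows are positions, and the colours are score values.

An \emph{extension} of an array $A$ is an array obtained by writing candidates into some blanks of $A$. It is a \emph{filling} if no blank remains. The \emph{tally} of an extension $B$ is the matrix $x_B\in\mathbb N^{C\times J}$, where $x_B(i,j)$ is the number of blanks of colour $j$ that receive candidate $i$. Let $n_j$ be the number of blanks of colour $j$ in $A$. A matrix $x\in\mathbb N^{C\times J}$ is \emph{balanced} for $A$ if $\sum_i x(i,j)=n_j$ for all $j$.

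\begin{definition}
A \emph{scheme} is a triple $\sigma=(H,\xi,\tau)$ with $H\subseteq C$, $\xi\in\mathbb N^{H\times J}$, and $\tau\in\mathbb N^J$. For an integer $M\geq1$, let $\Bx_M(\sigma)$ be the set of balanced matrices $x$ such that, for all $j\in J$,
\[
x(i,j)=\xi(i,j)\ \text{ for } i\in H,\qquad x(i,j)\leq M\tau_j\ \text{ for } i\notin H .
\]
\end{definition}

\begin{theorem}[Decoupling Theorem]\label{thm:dec}
Fix $K$ and $M$. Given an array $A$ with $K$ rows, one can compute in polynomial time a list of schemes such that:
\begin{enumerate}
\item the tally of every filling of $A$ lies in $\Bx_1(\sigma)$ for some listed $\sigma$;
\item for every listed $\sigma$, every matrix in $\Bx_M(\sigma)$ is the tally of a filling of $A$.
\end{enumerate}
\end{theorem}

We first give a sufficient condition for a matrix to be a tally. For an array $B$, let $\free_B(i,j)$ be the number of columns that have a blank of colour $j$ and do not contain $i$.

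\begin{lemma}\label{lem:fill}
Let $x$ be balanced for an array $B$, and let $\theta\in\mathbb N^J$. Suppose that $x(i,j)\leq\theta_j$ and $\free_B(i,j)\geq2K\theta_j$ whenever $x(i,j)>0$. Then $x$ is the tally of a filling of $B$.
\end{lemma}

\begin{proof}
We fill the colours one at a time, in non-decreasing order of $\theta_j$. When we reach colour $j$, each candidate has been written into at most $(K-1)\theta_j$ columns. So each $i$ with $x(i,j)>0$ is still absent from at least $K\theta_j$ columns that have a blank of colour $j$.

Let $b_v$ be the number of blanks of colour $j$ in column $v$, and let $C_v$ be the set of candidates currently in that column. Note that $|C_v|+b_v\leq K$. We must choose, for each $v$, a set of $b_v$ candidates outside $C_v$, so that each $i$ is chosen $x(i,j)$ times. By the max-flow min-cut theorem, this is possible provided that
\[
\sum_{i\in S}x(i,j)\leq\sum_v\min\{b_v,|S\setminus C_v|\}
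\]
for every non-empty $S\subseteq\{i:x(i,j)>0\}$. If $|S|\geq K$, the right side equals $\sum_vb_v=\sum_ix(i,j)$. If $|S|<K$, the left side is at most $K\theta_j$, and any one member of $S$ shows that the right side is at least $K\theta_j$.
\end{proof}

Put $L=2K(2KM+3)$ and $h=K(L+2K)$.

\begin{definition}
A \emph{skeleton} for a scheme $(H,\xi,\tau)$ consists of sets $Z_j\subseteq H$, for $j\in J$, and an extension $B$ of $A$ whose new entries all lie in $H$, such that for every $j$:
\begin{itemize}
\item[(S1)] $0\leq\xi(i,j)-x_B(i,j)\leq\tau_j$ for $i\in H$, and $\xi(i,j)=x_B(i,j)$ for $i\in Z_j$;
\item[(S2)] $\free_B(i,j)\geq2KM\tau_j$ for all $i\in C\setminus Z_j$.
\end{itemize}
\end{definition}

If $\sigma$ has a skeleton, then every $x\in\Bx_M(\sigma)$ is the tally of a filling of $A$. To see this, apply Lemma~\ref{lem:fill} to the array $B$, the matrix $x-x_B$, and $\theta=M\tau$. The next lemma shows that skeletons exist, with room to spare in (S2).

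\begin{lemma}\label{lem:skel}
Let $x$ be the tally of a filling $F$ of $A$. There is a scheme $\sigma=(H,\xi,\tau)$ with $|H|\leq h$, with entries at most $n$, and with $x\in\Bx_1(\sigma)$, that has a skeleton $(Z,B)$ with the following property. For each $j$, there is a set $W_j$ of at most $L\tau_j$ columns such that, for every $i\notin Z_j$, at least $(2KM+1)\tau_j$ of the columns counted by $\free_B(i,j)$ lie in $W_j$.
\end{lemma}

\begin{proof}
If $m\leq L$, take $H=C$, $\xi=x$, $\tau=0$, $B=F$, and all $Z_j$ and $W_j$ empty. Assume that $m>L$.

For each colour $j$, let $T_j$ consist of $L$ candidates with the largest values $x(i,j)$, and let $\tau_j$ be the smallest of these values. For each $i\in T_j$, \emph{mark} $\tau_j$ of the blanks of colour $j$ that $F$ fills with $i$. This gives $L\tau_j$ marked cells of colour $j$. Let $W_j$ be the set of their columns.

Let $Z_j$ be the set of candidates $i$ such that more than half of the marked cells of colour $j$ lie in columns of $F$ that contain $i$. A column contains $K$ candidates, so $|Z_j|<2K$. Let $H=\bigcup_j(T_j\cup Z_j)$, and let $\xi$ be the restriction of $x$ to $H$. Then $|H|\leq h$ and $x\in\Bx_1(\sigma)$.

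Obtain $B$ from $F$ by erasing every new entry that is not in $H$ and, for each $j$, every marked cell of colour $j$ whose entry is not in $Z_j$. For $i\in H$, the difference $\xi(i,j)-x_B(i,j)$ equals $\tau_j$ if $i\in T_j\setminus Z_j$, and equals $0$ otherwise. This gives (S1).

Now let $i\notin Z_j$. At least $L\tau_j/2$ marked cells of colour $j$ lie in columns of $F$ without $i$. At most $2K\tau_j$ of them hold members of $Z_j$. So at least $(L/2-2K)\tau_j=K(2KM+1)\tau_j$ of them are blank in $B$. These cells occupy at least $(2KM+1)\tau_j$ columns of $W_j$.
\end{proof}

To find a skeleton, we use the rounding argument of Beck and Fiala \cite{BF} in the following form.

\begin{lemma}\label{lem:round}
Suppose that each of $n$ agents has a list of options, and that each option is a $0/1$ vector with at most $\omega$ ones. Given a rational convex combination of the options of each agent, one can select in polynomial time one option per agent, so that each coordinate of the sum over all agents changes by at most $2\omega$.
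\end{lemma}

\begin{proof}
Call a coefficient \emph{floating} if it lies strictly between $0$ and $1$, and suppose that there are $\varphi>0$ such coefficients. At most $\varphi/2$ agents have a floating coefficient. Call a coordinate \emph{crowded} if more than $2\omega$ floating options have a one in it. There are fewer than $\varphi/2$ crowded coordinates.

Require that the coefficients of each agent still sum to one and that each crowded coordinate keeps its original value. These are fewer than $\varphi$ equations on the floating coefficients. Hence a vertex of their solution set in $[0,1]^\varphi$ has an integral entry. Move to such a vertex and repeat. A coordinate is preserved while it is crowded, and afterwards it changes by at most $2\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Consider a set $H$ with $|H|\leq h$ and an extension of $A$ with new entries in $H$. The \emph{signature} of a column records, for each of its cells, whether the cell is blank, holds an old entry outside $H$, holds the old entry $i\in H$, or holds the new entry $i\in H$. There are at most $\Lambda=(2h+2)^K$ signatures. A signature determines the signature that the column had in $A$, which we call its \emph{origin}. Columns with the same origin can be extended to the same signatures, and to each of them in exactly one way.

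The \emph{census} of the extension lists the number of columns with each signature. It determines the tally. It also determines, for each $j$, the number of columns that have a blank of colour $j$. Put $\omega=K^2+1$ and $\Delta=2\omega(\Lambda+1)$.

\emph{The algorithm.} Enumerate all choices of:
\begin{itemize}
\item a scheme $(H,\xi,\tau)$ with $|H|\leq h$ and entries at most $n$, and sets $Z_j\subseteq H$;
\item a census;
\item a set $U$ of at most $KL\Delta$ columns, each with a prescribed signature to which it can be extended.
\end{itemize}
There are polynomially many choices. For each one, solve the following linear program. Every column takes a convex combination of its extensions, and a column of $U$ has only the prescribed extension. The total weight of each signature equals its number in the census. For all $j$ and all $i\notin Z_j$, the total weight of the extended columns that have a blank of colour $j$ and do not contain $i$ is at least $(2KM+1)\tau_j$.

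If the program is feasible, round its solution as follows. Represent an extended column by a $0/1$ vector with one coordinate for each signature and one for each pair $(i,j)$. The vector has a one at the signature of the column. It has a one at $(i,j)$ if the column contains $i$ and has a blank of colour $j$. Thus it has at most $\omega$ ones. Apply Lemma~\ref{lem:round}.

The number of columns with each signature is now wrong by at most $2\omega$, while the number with each origin is correct. If a signature occurs too often, then another signature with the same origin occurs too rarely. Moreover, some column outside $U$ has the former signature, because the linear program was feasible. Switch this column to the latter signature. After at most $2\omega\Lambda$ switches, we obtain an extension $B'$ with the chosen census. Each coordinate $(i,j)$ now differs from its fractional value by at most $\Delta$. The number $\free_{B'}(i,j)$ is the number of columns with a blank of colour $j$, which is fixed by the census, minus coordinate $(i,j)$. Therefore
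\begin{equation}\label{eq:free}
\free_{B'}(i,j)\geq(2KM+1)\tau_j-\Delta\qquad\text{for all } j \text{ and all } i\notin Z_j .
\end{equation}
Finally, test whether $(Z,B')$ is a skeleton for $(H,\xi,\tau)$. If it is, add this scheme to the list.

\emph{Correctness.} Property 2 holds because every listed scheme has a skeleton. For property 1, let $x$ be the tally of a filling, and take $\sigma,Z,B,W$ from Lemma~\ref{lem:skel}. Consider the choice that consists of $\sigma$, $Z$, the census of $B$, and the set $U=\bigcup_{j:\tau_j<\Delta}W_j$ with the signatures it has in $B$. The linear program is feasible, since $B$ solves it. Condition (S1) holds for $B'$, because $B'$ and $B$ have the same census. If $\tau_j\geq\Delta$, then (S2) for colour $j$ follows from \eqref{eq:free}. If $\tau_j<\Delta$, then $B'$ agrees with $B$ on $W_j$, and (S2) follows from Lemma~\ref{lem:skel}. So $\sigma$ is listed.
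\end{proof}

\subsection{Tractability w.r.t.\ rules with an empty tail or head}\label{sec:one}

The following theorem applies to all flat rules.

\begin{theorem}\label{thm:short}
Fix a flat rule and a number $t$. Then \PW\ is in \PT\ on profiles in which every ballot is either complete or a doubly-truncated ballot that names at most $t$ candidates. More generally, given such a profile and an interval for each candidate, one can decide in polynomial time whether some completion puts every score in its interval.
\end{theorem}

\begin{proof}
The first statement follows from the second by trying the polynomially many values of the score of $c$.

Let $t'=\max\{t,k,l\}$. Form an array with one column for each incomplete ballot. Its rows are the first $t'$ and the last $t'$ positions, coloured by their score values. Every candidate named by a ballot appears in its column. So every filling extends to a completion, and every completion restricts to a filling. The positions outside the array are worth $0$. Hence, if the filling has tally $x$, then $o_\bT(i)=\sum_{j\in J}j\cdot x(i,j)$.

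Apply Theorem~\ref{thm:dec} with $M=1$. For each listed scheme, we ask for a matrix $x$ in its box that puts all scores in their intervals. For each $i$, the box and the interval of $i$ allow a polynomial set of vectors $x(i,\cdot)\in\mathbb N^J$. The only other constraint is that the chosen vectors sum to $(n_j)_{j\in J}$. Process the candidates in order and keep the set of attainable partial sums that do not exceed this target. There are at most $(2t'n+1)^{|J|}$ of them.
\end{proof}

If the tail is empty, then a top-truncated ballot that names at least $k$ candidates can be completed arbitrarily without affecting any score. So Theorem~\ref{thm:short} with $t=k$ proves Theorem~\ref{thm:top}(1). Theorem~\ref{thm:bottom}(1) follows in the same way.

\subsection{Tractability w.r.t.\ rules that meet the divisibility condition}\label{sec:two}

\paragraph{Capacities}
If a ballot does not name $c$, then exchanging $c$ with the candidate in the highest open position cannot hurt $c$ (cf.\ \cite{Kenig}). So we place $c$ in that position and assume that every ballot names $c$. The score of $c$ is then known. Let $\kappa_i$ be this score minus the points that $i$ receives from the ballots that name $i$. Then $c$ wins in a completion $\bT$ if and only if $o_\bT(i)\leq\kappa_i$ for all $i$. We call $\kappa_i$ the \emph{capacity} of $i$.

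\paragraph{Supplies}
A \emph{supply} consists of a \emph{value} $w$, a \emph{total} $N$, and \emph{bounds} $u_i$ for $i\in C$. An \emph{allocation} of the supply is an integer vector $x$ with $0\leq x_i\leq u_i$ and $\sum_ix_i=N$. It gives $wx_i$ points to $i$. The \emph{supply problem} asks whether several supplies can be allocated so that no candidate exceeds its capacity. All totals and bounds are given in unary. We reject at once if some total lies outside $[0,\sum_iu_i]$.

\begin{lemma}\label{lem:supply}
Let $r$ be as in part 3 of Theorem~\ref{thm:top} or Theorem~\ref{thm:bottom}, and suppose that $D\subseteq\{g,d\}$. From an instance of the respective problem, one can compute in polynomial time a list of supply problems, one of which is positive if and only if $c$ is a possible winner. In each of them, one supply has value $d$ and all the others have value $-g$.
\end{lemma}

\begin{proof}
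Consider first top-truncated ballots. Call a ballot \emph{long} if it names at least $k$ candidates, and \emph{short} otherwise. The open positions of a long ballot are worth $0$ or $-g$. So a long ballot is a supply of value $-g$, with bound $1$ for the unnamed candidates and bound $0$ for the others.

The short ballots form an array whose rows are the head and tail positions, coloured by their values. The first row has no blanks, so all blanks have colours in $D\cup\{-g\}$. Apply Theorem~\ref{thm:dec} with $M=1$ and fix a listed scheme $(H,\xi,\tau)$. Lower the capacity of each $i\in H$ by $\sum_jj\cdot\xi(i,j)$. Choosing a matrix in the box then amounts to allocating, for each colour $j$, a supply of value $j$ and total $n_j-\sum_{i\in H}\xi(i,j)$, with bound $0$ on $H$ and bound $\tau_j$ elsewhere.

For bottom-truncated ballots, call a ballot long if it names at least $l$ candidates at the bottom. The same construction applies. A long ballot is now a supply of value $g$, and the colours are $g$ and the negatives of the elements of $D$.

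Finally, the substitution $x_i\mapsto u_i-x_i$ turns a supply of value $w$ into a supply of value $-w$ and total $\sum_iu_i-N$, provided that we lower each $\kappa_i$ by $wu_i$. If $d\neq g$, at most one supply has absolute value $d$, and we make its value $d$. We make all the other values $-g$. If no supply of value $d$ remains, we add an empty one.
\end{proof}

\paragraph{Tokens and converters}
We call the units in the supplies of value $-g$ \emph{tokens}. We distribute them by a matching, using gadgets in the style of the classical reductions for degree constraints \cite{Tutte,Cor,AS}.

A \emph{converter} is a multigraph with weighted edges in which some vertices are \emph{ports} and some vertices are \emph{optional}. A \emph{run with $y$ tokens} deletes $y$ ports and chooses a matching of the remaining graph that covers all its non-optional vertices. The \emph{yield} of the run is the weight of this matching.

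\begin{lemma}\label{lem:graph}
Given supplies of tokens and a converter for each candidate, one can construct in polynomial time a weighted multigraph with the following property. The weights of its perfect matchings are exactly the total yields obtained by allocating the supplies and running each converter with the number of tokens that its candidate receives.
\end{lemma}

\begin{proof}
Start with the disjoint union of the converters. For each supply, with total $N$ and bounds $u_i$, and for each $i$, add $u_i$ \emph{slot} vertices adjacent to all ports of the converter of $i$. Also add $\sum_iu_i-N$ vertices adjacent to all slots of this supply. The new edges have weight zero. In a matching that covers all non-optional vertices, exactly $N$ slots of each supply are matched to ports. So such matchings correspond to allocations together with runs.

To pass to perfect matchings, add a second copy of the graph with all weights zero, and join each optional vertex to its copy by an edge of weight zero. A perfect matching restricts to a matching of the above kind in the first copy. Conversely, every such matching extends to a perfect matching by mirroring it.
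\end{proof}

\begin{lemma}\label{lem:match}
If $d$ divides $2g$, then the supply problems of Lemma~\ref{lem:supply} can be solved in polynomial time.
\end{lemma}

\begin{proof}
Let $N$ and $u_i$ be the total and the bounds of the supply of value $d$. Let $e_i\geq0$ be the least integer with $\kappa_i+ge_i\geq0$. Candidate $i$ must receive at least $e_i$ tokens. With $e_i+y$ tokens, it can accept any number of units of value $d$ from $0$ up to
\[
f_i(y)=\min\Big\{u_i,\ \Big\lfloor\frac{\kappa_i+g(e_i+y)}{d}\Big\rfloor\Big\}.
\]
So the instance is positive if and only if the tokens can be allocated so that each $i$ receives $e_i+y_i$ of them, with $y_i\geq0$ and $\sum_if_i(y_i)\geq N$.

Fix $i$ and drop the subscript. The floor term is non-decreasing in $y$, and it grows by exactly $2g/d$ when $y$ grows by $2$. Since $z\mapsto\min\{u,z\}$ is concave, the function $\eta(y)=f(y+2)-f(y)$ is non-increasing.

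Let $Y$ be the sum of the bounds of $i$ over all supplies of tokens. The converter of $i$ has $e$ isolated ports and a path $p_0p_1\cdots p_Y$. Each $p_j$ with $j\geq1$ is joined to a port of its own by an edge of weight zero. Only $p_0$ is optional. The edge $p_0p_1$ has weight $f(1)-f(0)$, and the edge $p_jp_{j+1}$ has weight $\eta(j-1)$ for $j\geq1$.

A run must delete the $e$ isolated ports. If it deletes $y$ further ports, then it covers exactly $y$ of the vertices $p_1,\ldots,p_Y$ by edges of the path.
\begin{itemize}
\item If $y$ is even, then $p_0$ is unused. The lower indices of the path edges used are at least $1,3,\ldots,y-1$, respectively. So the yield is at most $\eta(0)+\eta(2)+\cdots+\eta(y-2)=f(y)-f(0)$.
\item If $y$ is odd, then $p_0p_1$ is used. The lower indices of the other path edges are at least $2,4,\ldots,y-1$, respectively. So the yield is at most $f(1)-f(0)+\eta(1)+\eta(3)+\cdots+\eta(y-2)=f(y)-f(0)$.
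\end{itemize}
In both cases, covering $p_1,\ldots,p_y$ attains the bound. Hence the instance is positive if and only if the graph of Lemma~\ref{lem:graph} has a perfect matching of weight at least $N-\sum_if_i(0)$. This is decided by Edmonds' algorithm \cite{Edm}.
\end{proof}

Lemmas~\ref{lem:supply} and~\ref{lem:match} prove part 3(b) of Theorems~\ref{thm:top} and~\ref{thm:bottom}.

\subsection{Hardness of PW-TTB and PW-BTB}\label{sec:hard}

Our reductions prescribe capacities by means of complete ballots. Lemmas of this kind are standard \cite{BD,BRR,CK}, but they usually leave a dummy candidate with spare capacity. That candidate could absorb the open positions of our short ballots, so we need a version without it.

\begin{lemma}\label{lem:cap}
Fix a normalised flat rule. Let $\bP$ be a profile whose open positions have total value $\Omega$. Let $\kappa\in\mathbb Z^C$ be given in unary, with $\sum_i\kappa_i\equiv\Omega\pmod m$. One can compute in polynomial time a list $\bQ$ of complete ballots and a number $\lambda$ such that, for every completion $\bT$ of $\bP$, the score of each candidate $i$ in $\bT\cup\bQ$ is $\lambda+o_\bT(i)-\kappa_i$.
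\end{lemma}

\begin{proof}
Take any completion $\bT_0$, and put into $\bQ$ the $m-1$ non-trivial rotations of each of its ballots. Up to a common constant, the score of $i$ in $\bT\cup\bQ$ is now $o_\bT(i)-o_{\bT_0}(i)$. It remains to add the vector $o_{\bT_0}-\kappa$, again up to a constant. The sum of this vector is divisible by $m$. So it suffices to show how to move one point from a candidate $i'$ to a candidate $i$ with $O(m)$ ballots.

Take all $m$ rotations of a ranking in which $i'$ immediately precedes $i$. Swap these two candidates in the rotation in which they occupy positions $j$ and $j+1$. Up to a constant, the resulting ballots move $s_j-s_{j+1}$ points from $i'$ to $i$. Exchanging the roles of $i$ and $i'$ moves these points the other way. The differences $s_j-s_{j+1}$ have greatest common divisor $1$, so a fixed integer combination of them moves one point.
\end{proof}

Following Betzler and Dorn \cite{BD}, we use \emph{tight} instances, those with $\sum_i\kappa_i=\Omega$. Call a completion $\bT$ \emph{exact} if $o_\bT=\kappa$. The \emph{dual} of a rule is obtained by reversing and negating its vectors.

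\begin{lemma}\label{lem:tight}
Consider tight instances $(\bP,\kappa,c)$, with $\bP$ top-truncated, for a flat rule $r$, and the question of whether an exact completion exists.
\begin{enumerate}
\item If $o_\bT(c)\leq\kappa_c$ for all $\bT$, then this question reduces to \TTB\ w.r.t.\ $r$.
\item If $o_\bT(c)\geq\kappa_c$ for all $\bT$, then it reduces to \BTB\ w.r.t.\ the dual of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the ballots of Lemma~\ref{lem:cap}. If $\bT$ is exact, all candidates tie. Conversely, suppose that $c$ wins in case 1. Then $o_\bT(i)-\kappa_i\leq o_\bT(c)-\kappa_c\leq0$ for all $i$. These differences sum to zero, so $\bT$ is exact. In case 2, reverse all ballots and use the dual rule. This negates all scores, and the same argument applies.
\end{proof}

A candidate that is named in every ballot and has capacity $0$ satisfies both conditions of Lemma~\ref{lem:tight}.

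\paragraph{Two values in the tail}
We reduce from \textsc{3-Dimensional Matching} \cite{GJ}.

\begin{reduction}\label{red:tail}
Let $r$ be normalised with $\beta_1>\beta_l$, and put $g_1=-\beta_1$ and $g_2=\beta_1-\beta_l$. We are given disjoint sets $X,Y,Z$ of equal size and a set $\mathcal S\subseteq X\times Y\times Z$. Let $f_x$ be the number of triples that contain $x$.
\begin{enumerate}
\item Form a graph on $X\cup Y\cup Z\cup\mathcal S$. Join each triple $S=(x,y,z)$ to $x$, $y$, and $z$ by edges of weights $g_1+g_2$, $g_1$, and $g_2$, respectively.
\item The \emph{demands} of $S\in\mathcal S$, $x\in X$, $y\in Y$, and $z\in Z$ are $g_1+g_2$, $(f_x-1)(g_1+g_2)$, $g_1$, and $g_2$, respectively.
\item The candidates are the vertices, $l-1$ private \emph{pads} for each edge, a candidate $c$, and $k$ dummies. The last two kinds have capacity $0$.
\item For each edge, there is a top-truncated ballot that names everyone except the two ends and the pads of the edge. Its open positions have the values $0,\beta_1,\ldots,\beta_l$. Reserve for the ends two of these positions, with values among $0,\beta_1,\beta_l$, whose difference is the weight of the edge. The capacities of the pads are the values of the other $l-1$ open positions.
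\item The capacity of a vertex is its demand plus, for each incident edge, the smaller of the two reserved values.
\end{enumerate}
\end{reduction}

\begin{lemma}\label{lem:tail}
The instance of Reduction~\ref{red:tail} is tight. It has an exact completion if and only if $\mathcal S$ contains a perfect $3$-dimensional matching.
\end{lemma}

\begin{proof}
The total demand and the total weight both equal $2|\mathcal S|(g_1+g_2)$, so the instance is tight. Each pad is unnamed in just one ballot. In an exact completion it therefore receives its own value, and the ends of each edge share the two reserved values. So an exact completion exists if and only if each edge can be awarded to one of its ends so that every vertex collects exactly its demand.

A triple meets its demand either by taking only its edge to $X$, in which case we call it \emph{selected}, or by taking only its other two edges. The demands in $X\cup Y\cup Z$ are met exactly when every element lies in precisely one selected triple.
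\end{proof}

Candidate $c$ is named in every ballot. Hence Lemmas~\ref{lem:tight} and~\ref{lem:tail} prove part 2 of Theorems~\ref{thm:top} and~\ref{thm:bottom}.

\paragraph{A head value that does not divide $2g$}
For every fixed $p\geq3$, \textsc{Exact Cover by $p$-Sets} is \NP-complete. For $p=3$, see \cite{GJ}. For larger $p$, add $\nu$ disjoint groups of $p-3$ new elements to a universe of size $3\nu$, and replace each triple by its unions with each group.

\begin{reduction}\label{red:div}
Let $r$ be normalised, with $l\geq1$ and all tail entries equal to $-g$. Let $d$ be a head value that does not divide $2g$, and let $j$ be the last position of value $d$. Put $p=d/\gcd(d,g)$ and $q=g/\gcd(d,g)$. Then $p\geq3$ and $pg=qd$. We are given a family $\mathcal F$ of $p$-sets whose union has $p\nu$ elements. Put $N=q\nu$.
\begin{enumerate}
\item The candidates and their capacities are:
\begin{itemize}
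\item the sets in $\mathcal F$, and $k$ dummies, all of capacity $0$;
\item for each $j'$ with $j<j'\leq k$, a group of $N$ \emph{pads} of capacity $\alpha_{j'}$;
\item $l$ \emph{sinks} of capacity $-gN$;
\item $l-1$ \emph{fillers} of capacity $-gp\nu$.
\end{itemize}
\item There are $N$ \emph{short} ballots, each of which names only the first $j-1$ dummies.
\item For each element, there is a \emph{long} ballot that names everyone except the fillers and the sets containing this element.
\end{enumerate}
\end{reduction}

\begin{lemma}\label{lem:div}
The instance of Reduction~\ref{red:div} is tight. It has an exact completion if and only if $\mathcal F$ contains an exact cover.
\end{lemma}

\begin{proof}
Each long ballot has $l$ open positions of value $-g$, and its other open positions have value $0$. Hence $\Omega-\sum_i\kappa_i=Nd-gp\nu=0$.

Consider an exact completion. The sinks are unnamed only in the short ballots, so they occupy all tail positions of these ballots. Consequently, each filler takes a tail position in every long ballot. So each element gives exactly one tail position to a set that contains it.

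The pads receive no negative values, and their capacities are smaller than $d$. So they receive no position of value $d$. Their total capacity equals the total value of the open head positions after position $j$, so they take all of these positions.

A set $S$ thus receives some number $x_S$ of positions of value $d$ and some number $y_S\leq p$ of positions of value $-g$, and no other non-zero value. Exactness gives $dx_S=gy_S$, so $p$ divides $y_S$. The sets with $y_S=p$ form an exact cover.

Conversely, take an exact cover. Let each element give a tail position to the set that covers it, and let each of the $\nu$ chosen sets take position $j$ in $q$ short ballots. Give the other open positions of non-zero value to the pads, sinks, and fillers, as described above. This completion is exact.
\end{proof}

In the setting of Theorem~\ref{thm:top}(3a), we have $j\geq2$. So the first dummy is named in every ballot, and Lemma~\ref{lem:tight}(1) applies with this dummy as $c$. For Theorem~\ref{thm:bottom}(3a), apply the reduction to the dual rule, where $j=1$ is allowed. The capacity of a sink is the least amount it can receive, so Lemma~\ref{lem:tight}(2) applies with a sink as $c$. This completes the proofs of Theorems~\ref{thm:top} and~\ref{thm:bottom}.

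\section{Beyond P and NP-Completeness}

Theorem~\ref{thm:top} does not cover the rules in which all elements of $D$ divide $2g$ and at least two of them differ from $g$. One such rule is
\[
r^*=(63,63,28,27,21,\ldots,21,0),
\]
with $k=4$ and $l=1$. Its normalised form is $(42,42,7,6,0,\ldots,0,-21)$, so $g=21$ and $D=\{42,7,6\}$.

\begin{theorem}\label{thm:em}
\EM\ reduces to \TTB\ w.r.t.\ $r^*$ by a polynomial-time many-one reduction. Conversely, this problem reduces in polynomial time to a disjunction of instances of \EM. In particular, it is in \RP.
\end{theorem}

\begin{corollary}
If \TTB\ is in \PT\ or is \NP-complete for each flat rule, then \EM\ is in \PT\ or $\NP=\RP$.
\end{corollary}

In this section, an \emph{item} is an open position of value $42$, $7$, or $6$, and its \emph{size} is its value. A token is an open position of value $-21$.

\subsection{From Exact Matching to PW-TTB}

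The first step is a variant of the subdivision that El Maalouly and Wulf \cite{EW} use for the top-$k$ perfect matching problem.

\begin{reduction}\label{red:em}
We are given a graph $G$ with $2\nu$ vertices and $\rho$ red edges, and a target $t$. We may assume that $\nu\geq7$, that $0\leq t\leq\min\{\nu,\rho\}$, and that no vertex is isolated.
\begin{enumerate}
\item Give each blue edge weight $1$. Replace each red edge by a path of five edges with weights $2,1,0,1,0$, in this order. Call the new graph $G'$ and its weight function $w$. It has $2\mu$ vertices, where $\mu=\nu+2\rho\geq3t$.
\item Put $n_{42}=2t$, $n_7=\mu-t$, and $n_6=6\mu-13t$. Then $n_{42}\leq n_7$ and $n_6-n_7\geq\mu\geq7$.
\item The candidates are $c$, with capacity $0$; each edge $e$ of $G'$, with capacity $w(e)$; a sink, with capacity $-21n_6$; and as many dummies as there are other candidates.
\item For each vertex of $G'$, there is a \emph{long} ballot that names everyone except the edges at this vertex.
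\item There are $n_6$ \emph{short} ballots. Of these, $n_{42}$ name only $c$, another $n_7-n_{42}$ name only $c$ and one dummy, and the rest name only $c$ and two dummies. Together they contain $n_d$ items of size $d$, for each $d\in\{42,7,6\}$.
\item Give the dummies capacities in $\{0,1,2\}$ so that $\sum_i\kappa_i\equiv\Omega\pmod m$. This is possible because there are $m/2$ dummies. Add the ballots of Lemma~\ref{lem:cap}.
\end{enumerate}
\end{reduction}

\begin{lemma}\label{lem:emhard}
In Reduction~\ref{red:em}, $c$ is a possible winner if and only if $G$ has a perfect matching with exactly $t$ red edges.
\end{lemma}

\begin{proof}
Every ballot names $c$, so $c$ wins exactly when no candidate exceeds its capacity. The perfect matchings of $G$ and $G'$ correspond to each other. A matching of $G$ with $z$ red edges corresponds to a matching of $G'$ with $z$ edges of weight $2$, $\mu-3z$ edges of weight $1$, and $2z$ edges of weight $0$. Its total weight is $\mu-z$.

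Suppose that $c$ wins. The sink must be last in all short ballots. Then neither the sink nor a dummy can receive an item, so all items go to edges. Let the \emph{worth} of an item be $7$ if its size is $42$, and $1$ otherwise. The total worth is $7n_{42}+n_7+n_6=7\mu$.

An edge $e$ receives $y_e\in\{0,1,2\}$ tokens, and it has room for items of total size $w(e)+21y_e$. For $y_e=0,1,2$, this room is at most $2,23,44$, so the worth of its items is at most $0,3,7$, respectively. The worth is therefore at most $7y_e/2$, and it is strictly smaller if $y_e=1$. Since $\sum_ey_e=2\mu$, equality must hold for every edge.

Thus the edges with $y_e=2$ form a perfect matching of $G'$. Each of them holds either one item of size $42$, or seven smaller items of which at most $w(e)$ have size $7$. Exactly $\mu-2t$ edges are of the second kind, and their total weight is at least $n_7=\mu-t$. Let $z$ be the number of red edges in the corresponding matching of $G$. The total weight of these $\mu-2t$ edges is at most $\mu-z$. It is also at most $(\mu-2t)+z$, because only $z$ matching edges have weight $2$. The first bound gives $z\leq t$, and the second gives $z\geq t$.

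Conversely, take a perfect matching with $z=t$. Let each vertex of $G'$ give its token to its matching edge, and let the sink be last in all short ballots. Give one item of size $42$ to each of the $2t$ matching edges of weight $0$. Give every other matching edge $w(e)$ items of size $7$ and $7-w(e)$ items of size $6$. This uses all items and respects all capacities.

It remains to group the items into ballots so that no edge occurs twice in a ballot. An edge with an item of size $42$ holds no other item. So it suffices to pair each item of size $7$ with its own item of size $6$ held by a different edge. We can do this greedily, since more than seven items of size $6$ are unpaired at each step and no edge holds more than six.
\end{proof}

\subsection{From PW-TTB to Exact Matching}

\begin{lemma}\label{lem:emeasy}
\TTB\ w.r.t.\ $r^*$ reduces in polynomial time to a disjunction of instances of \EM.
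\end{lemma}

\begin{proof}
Proceed as in the proof of Lemma~\ref{lem:supply}, but apply Theorem~\ref{thm:dec} with $M=8$. Fix a listed scheme whose box is non-empty, and charge the entries of $\xi$ to the capacities. We are left with supplies of tokens and, for each $d\in\{42,7,6\}$, with $N_d\geq0$ items of size $d$ to allocate. Let $u_{i,d}$ be $0$ for $i\in H$ and $\tau_d$ otherwise. By Theorem~\ref{thm:dec}, the following two statements hold.
\begin{itemize}
\item If $c$ is a possible winner, then for some scheme the tokens and items can be allocated within the capacities, with at most $u_{i,d}$ items of size $d$ for each $i$.
\item If for some scheme they can be allocated within the capacities, with at most $8u_{i,d}$ items of size $d$ for each $i$, then $c$ is a possible winner.
\end{itemize}

\emph{Menus.} A \emph{menu} is a list of options. Each option offers a bundle of items at a cost of $0$, $1$, or $2$ tokens. We realise a menu by a converter with weights in $\mathbb N^3$, which count the items of each size. It has vertices $p_1$ and $p_2$, ports $p_1'$ and $p_2'$, and one optional vertex $o$. There is an edge $p_2p_2'$ of weight zero. For each option of cost $0$, $1$, or $2$, there is an edge from $p_1$ to $p_1'$, $o$, or $p_2$, respectively, weighted by the bundle. A run uses exactly one edge at $p_1$, and it deletes as many ports as the corresponding option costs.

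Write $\kappa_i=\gamma_i+21e_i$ with $0\leq\gamma_i\leq20$. If $e_i>0$, add a supply that gives $e_i$ tokens to $i$ alone. If $e_i<0$, put $-e_i$ isolated non-optional ports into the converter of $i$. In either case, if $z$ tokens are left for $i$ to spend, then $i$ has room for items of total size $\gamma_i+21z$. Add enough isolated optional ports to discard any number of tokens. Also add the following menus:
\begin{enumerate}
\item $u_{i,42}$ menus that offer nothing for free, or one item of size $42$ for two tokens;
\item $u_{i,6}$ menus that offer nothing for free, or seven items of size $6$ for two tokens;
\item $u_{i,7}$ menus that offer nothing for free, or three items of size $7$ for one token;
\item one menu that offers $\delta$ items of size $6$ and $\delta'$ items of size $7$ for $z'\in\{0,1,2\}$ tokens, whenever $0\leq\delta\leq\min\{6,u_{i,6}\}$, $0\leq\delta'\leq\min\{2,u_{i,7}\}$, and $6\delta+7\delta'\leq\gamma_i+21z'$.
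\end{enumerate}

\emph{Correctness.} Whatever $i$ buys fits into its room and includes at most $8u_{i,d}$ items of size $d$.

Conversely, suppose that $x_d\leq u_{i,d}$ items of each size $d$ fit into $\gamma_i+21z$. We claim that $i$ can buy at least these items with $z$ tokens. Write $x_6=7q+\delta$ and $x_7=3q'+\delta'$, where $0\leq\delta\leq6$ and $0\leq\delta'\leq2$. Buy $x_{42}$, $q$, and $q'$ bundles of the first three kinds. The number $z'$ of remaining tokens satisfies $6\delta+7\delta'\leq\gamma_i+21z'$, so $z'\geq0$.

If $z'\leq2$, buy the remaining items from the last menu. If $z'\geq3$, buy instead one more bundle of the second kind if $\delta>0$, and one more of the third kind if $\delta'>0$, and discard the unused tokens. There are enough menus, because $\lceil x_6/7\rceil\leq u_{i,6}$ and $\lceil x_7/3\rceil\leq u_{i,7}$. This proves the claim.

Surplus items can be dropped without violating any capacity or bound. Hence $c$ is a possible winner if and only if, for some scheme, the graph of Lemma~\ref{lem:graph} has a perfect matching whose weight is at least $(N_{42},N_7,N_6)$ in every coordinate.

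\emph{Encoding.} Only polynomially many total weights are possible, and we try each one that is large enough. Read each weight vector as a three-digit number, in a base that exceeds the sum of all coordinates of all edge weights. These numbers are polynomially bounded. Replace each edge of weight $w$ by a path with $2w+3$ edges. Colour $w$ of its odd-numbered edges red and all its other edges blue. The perfect matchings of a given weight become the perfect matchings with that number of red edges.
\end{proof}

Lemmas~\ref{lem:emhard} and~\ref{lem:emeasy} prove Theorem~\ref{thm:em}, since \RP\ is closed under disjunctive polynomial-time reductions.

\section{Concluding Remarks}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Flat rule & PW on partial chains \cite{CK} & \TTB\\
\midrule
Plurality and veto & P & P\\
Other $2$-valued rules, and $(2,1,\ldots,1,0)$ & NP-c & P \cite{Kenig}\\
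Empty tail, at least three values & NP-c & \textbf{P}\\
Two distinct values in the tail & NP-c & NP-c \cite{CK}\\
\midrule
Other rules (the tail is constant): & & \\
\quad some element of $D$ does not divide $2g$ & NP-c & \textbf{NP-c}\\
\quad all divide $2g$, and $|D\setminus\{g\}|\leq1$ & NP-c & \textbf{P}\\
\quad the rule $r^*$ & NP-c & \textbf{equivalent to Exact Matching}\\
\quad all remaining rules & NP-c & ?\\
\bottomrule
\end{tabular}
\caption{The PW problem under flat rules. Boldface marks the new results.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} places our results on top-truncated ballots next to the earlier ones. There are three main conclusions.
\begin{itemize}
\item Top-truncated ballots make \PW\ tractable for every rule that rewards a fixed number of top positions.
\item For three-valued flat rules, and for flat rules whose two smallest scores differ by one, \TTB\ obeys a dichotomy that is governed by divisibility of the score gaps.
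\item Extending this dichotomy to all flat rules, let alone all pure rules, would put \EM\ in \PT\ or show that $\NP=\RP$.
\end{itemize}

We have not classified the flat rules in the last row of the table. For each value of $g$, they involve only finitely many sets $D$. In view of Theorem~\ref{thm:em}, a natural question is whether each of them is in \RP\ or is \NP-complete. Our results also do not cover rules in which two or more score values occupy unboundedly many positions, because Theorem~\ref{thm:dec} needs a bounded number of rows.

Finally, the degree of the polynomial in Theorem~\ref{thm:dec} grows very quickly with $K$, so our algorithms establish membership in \PT\ but are not practical. It would be interesting to know whether \TTB\ for top-$k$ Borda is fixed-parameter tractable in $k$.

\end{document}
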